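# Online sparse tracking with arbitrary sensing matrices: the optimal regret exponent is 6/5

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online algorithms for the dynamic Elastic-net are known to have dynamic regret linear in the path length of the signal, with constants that rely on strong convexity. We propose a tracker whose regret is bounded by the sum of the 6/5-th powers of the signal increments. The bound holds for every sensing matrix, involves neither the dimension nor a condition number, and covers the Lasso. For fixed regularization parameters, the exponent improves to 2. Each time step takes two matrix-vector products and one small minimization. We also prove a matching lower bound for all randomized algorithms with this budget of products, and show that online soft thresholding and online ADMM cannot exceed the exponent 2/3 in such a uniform bound.**

A time-varying sparse signal must often be estimated while its compressed measurements are still arriving. In large problems, the time between two acquisitions allows little more than one multiplication by the sensing matrix and one by its transpose. We ask how well one can track on this budget, without a model of the dynamics.

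Fosson, Matamoros, Gregori and Magli [1] cast this problem as online convex optimization. At time $t\in\{1,\dots,T\}$, a learner plays $x_t\in\mathbb R^N$ and then reads $y_t=A\widetilde x_t$, where $\widetilde x_t$ is the signal and $A\in\mathbb R^{M,N}$, $M<N$. The cost is the Elastic-net

$$f_t(x)=\frac12\|y_t-Ax\|_2^2+\lambda\|x\|_1+\frac\mu2\|x\|_2^2. \tag{1}$$

If $x_t^\star$ minimizes $f_t$, the loss at time $t$ is $f_t(x_t)-f_t(x_t^\star)$, and the *dynamic regret* $Reg_T^d$ is the sum of the losses. Let $\widetilde C_T:=\sum_{t\ge2}\|\widetilde x_t-\widetilde x_{t-1}\|_2$. For $\lambda,\mu>0$, the main theorems of [1] give $Reg_T^d=O(1+\widetilde C_T)$ for online iterative soft thresholding (IST) and, if the signal is bounded, for the online alternating direction method of multipliers (ADMM).

This result parallels the bound $O(1+C_T)$ of [2] for smooth strongly convex costs, where $C_T:=\sum_{t\ge2}\|x_t^\star-x_{t-1}^\star\|_2$. Later work treats varying matrices [3], [4] (see the survey [5]) and general composite costs [6], but its strongly convex bounds keep a term linear in the path length. Bounds involving only $C_{2,T}:=\sum_{t\ge2}\|x_t^\star-x_{t-1}^\star\|_2^2$ are known for smooth strongly convex costs [7], [8]. Without strong convexity, the closest result is the accelerated method of Kamijima, Marumo and Takeda [9] for general composite costs on compact domains. Applied to (1), it gives an asymptotic loss $O(\delta^{2/3})$ per step when the measurements move by at most $\delta$. We reduce this to $O(\delta^{6/5})$ and show that the new rate is optimal.

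Throughout, $\lambda>0$ and $\mu\ge0$, and we rescale (1) so that $\|A\|_2\le1$. As in [1], the matrix is fixed, and we assume nothing else about it. We set $\widetilde x_0=0$, $y_0=0$, and

$$d_t:=\|y_t-y_{t-1}\|_2\le\|\widetilde x_t-\widetilde x_{t-1}\|_2 .$$

Sparsity enters through a known number $R>0$ such that

$$\|\widetilde x_t\|_1+\frac{\mu}{4\lambda}\|\widetilde x_t\|_2^2\le R\qquad\text{for all }t. \tag{2}$$

For example, for $k$-sparse signals with $\|\widetilde x_t\|_2\le\beta$, the value $R=2\sqrt k\beta$ works whenever $\mu\le4\lambda\sqrt k/\beta$.

Our tracker builds on two earlier ideas. Madden, Becker and Dall'Anese [10] let an accelerated method work on an outdated cost for several steps. Ouyang [11] showed that a *static* convex quadratic can be minimized over the $\ell_1$ ball with error $O(n^{-3})$ after $n$ queries, by learning the Hessian on the large coordinates; see also [12], [13]. Lemma 2 below is a version of that rate for the penalized problem, with a cap on the number of such coordinates.

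Our contribution is (a) a regret bound that adapts to every sequence of increments, and (b) a matching lower bound. The latter does not follow from static lower bounds, since the learner can accumulate information on $A$ over the whole horizon. Below, $C$ and $c_0$ are positive absolute constants.

**Theorem 1.** *Assume (2) and choose $s\in\{1,2,\dots,\infty\}$. Let $\kappa:=1+\min\{1/\mu,R^2/\lambda^2\}$ if $s\ge4R/\lambda$, and $\kappa:=1+1/\mu$ otherwise. At each time step, the tracker of Table I uses at most one product by $A$, one by $A^T$, $O(N)$ further operations, and one exact minimization over at most $s$ coordinates. It has*

$$Reg_T^d\le C\sum_{t=1}^T\phi(d_t),\qquad \phi(d):=\min\Big\{\kappa d^2,\ d^2+R^{4/5}d^{6/5}+\frac{Rd}{\sqrt s}\Big\}.$$

If $\kappa=\infty$, the first entry of the minimum is dropped. If $\mu>0$, one may take $R=\infty$ and drop the second entry, so no boundedness is needed. The small minimization is specified by a Gram matrix of order at most $s$, and its cost does not depend on $M$ or $N$.

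**Corollary 1.** *Under (2), the tracker satisfies the following bounds.*

1. *For $s=1$, which has the same order of cost as IST, $Reg_T^d\le C\sum_t\min\{(1+1/\mu)d_t^2,\ 5Rd_t\}$.*
2. *For $s\ge T^{1/3}$, $Reg_T^d\le 4C\big(R^2+R^{4/5}\sum_t\|\widetilde x_t-\widetilde x_{t-1}\|_2^{6/5}\big)$.*
3. *For $s\ge4R/\lambda$, $Reg_T^d\le C(1+R^2/\lambda^2)\sum_t\|\widetilde x_t-\widetilde x_{t-1}\|_2^2$, even if $\mu=0$.*

This follows from Theorem 1, since $d_t\le2R$ and, by Young's inequality, $Rd/\sqrt s\le R^{4/5}d^{6/5}+R^2/s^3$.

Call a learner *first-order* if it accesses $A$ only through the measurements and two products, by $A$ or $A^T$, per time step. It may be randomized, and its memory and other computations are unrestricted.

**Theorem 2.** *Let $R,\delta>0$ and $\mu\ge0$ satisfy $m:=\min\{\mu^{-1/2},(R/\delta)^{2/5}\}\ge1000$, and let $T\ge m$. There are $\lambda>0$ and $M<N$ with the following property. For every first-order learner, there are a matrix with $\|A\|_2\le1$ and a signal satisfying (2) and $\|\widetilde x_t-\widetilde x_{t-1}\|_2\le\delta$ such that*

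$$\mathbb E\,Reg_T^d\ge c_0T\min\{\delta^2/\mu,\ R^{4/5}\delta^{6/5}\}.$$

*If $\mu=0$, the same bound holds for 1-sparse signals, with the condition on the increments replaced by $d_t\le\delta$.*

In this range, Theorem 1 with $s=\infty$ is therefore tight in $T,\delta,R,\mu$ simultaneously. The next result shows that a change of algorithm is necessary.

**Theorem 3.** *For arbitrarily small $\delta>0$, there is an instance with $\|A\|_2=R=1$, $\mu=0$ and $\|\widetilde x_t-\widetilde x_{t-1}\|_2\le\delta$ on which the online IST and the online ADMM of [1] both have $Reg_T^d\ge c_0T\delta^{2/3}$ for all large $T$.*

Table II compares these results with earlier ones. Theorem 2 takes the worst $\lambda$ and a very large dimension, so it concerns bounds that are uniform in both. Its first part uses a sparsity level that grows with $m$. For fixed sparsity, we prove optimality only in terms of the increments $d_t$.

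**Table I**
**PROPOSED ALGORITHM**

*Notation.* $\mathbb S_\lambda$ is component-wise soft thresholding at level $\lambda$. For $b>0$,

$$\omega(b):=\max\Big\{1,\ \Big(\frac Rb\Big)^{2/3},\ \frac{R}{b\sqrt s}\Big\},\qquad \nu(b):=\min\{\sqrt\kappa,\ \omega(b)\}.$$

The first three routines act on one fixed cost $f$, with measurement $y$.

*Acc$(c,\theta,n)$.* Set $\alpha=0$ and $x=z=c$. Repeat the following until $n$ iterations have had $\gamma=1$, then return $x$.

1. Set $S=\{i:|z_i-c_i|=\theta\}$, $a=\frac{1+\sqrt{1+4\alpha}}2$ and $v=\frac{\alpha x+az}{\alpha+a}$.
2. Let $w$ minimize $f$ subject to $w_i=v_i$ for all $i\notin S$.
3. Set $w^+=\frac1{1+\mu}\mathbb S_\lambda[w+A^T(y-Aw)]$ and $G=w-w^+$.
4. Let $\gamma$ be the largest number in $(0,1]$ with $\|z-\gamma aG-c\|_\infty\le\theta$.
5. Update $x\leftarrow\frac{(1-\gamma)\alpha x+\gamma(\alpha+a)w^+}{\alpha+\gamma a}$, then $z\leftarrow z-\gamma aG$ and $\alpha\leftarrow\alpha+\gamma a$.

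*Cold$(b)$.* Return Acc$(0,2R/q,n)$, where $n=\lceil16\omega(b)\rceil$ and $q=\min\{s,n\}$.

*Refine$(c,b)$.*

1. If $\omega(b)\le\sqrt\kappa$, return Cold$(b)$.
2. Otherwise, if $\kappa=1+1/\mu$, return Acc$(c,\infty,\lceil8\sqrt\kappa\rceil)$.
3. Otherwise, set $\widehat x=$ Cold$(\lambda)$ and $J=\{i:|[A^T(y-A\widehat x)]_i|\ge3\lambda/4\}$. Return a minimizer of $f$ among the vectors supported on $J$.

*Tracker.* Time is divided into phases. A phase $(p,c,b)$ runs Refine$(c,b)$ on $f_p$. The first phase is $(0,0,0)$; in it, Refine stays idle and never returns. For $t=1,\dots,T$:

1. Advance Refine by one pair of products, one by $A$ and one by $A^T$.
2. Play $x_t=c$, read $y_t$, and set $D=\|y_t-y_p\|_2$.
3. If $D>b/4$, the phase is *interrupted*: start the phase $(t,c,b+D)$.
4. Otherwise, if Refine has returned $c'$, the phase is *completed*: start the phase $(t,c',b/2)$.

**Table II**
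**DYNAMIC REGRET BOUNDS**

| | $f_t$ | $Reg_T^d$ | Assumptions |
|---|---|---|---|
| [1] | Elastic-net | $O(1+\widetilde C_T)$ | $\mu>0$ |
| [3], [4] | Elastic-net, varying matrix | $O(1+C_T+C_{2,T})$ | $\mu>0$ |
| [7], [8] | Smooth, strongly convex | $O(1+C_{2,T})$ | Interior minimizers |
| [9] | Convex composite | $O(1+T\delta^{2/3})$ | Compact domain, cost variation $\le\delta$ |
| Theorem 1, $s=\infty$ | Elastic-net, Lasso | $O(\sum_t\min\{\kappa d_t^2,R^{4/5}d_t^{6/5}\})$ | (2) |
| Theorem 2 | Elastic-net, Lasso | $\Omega(T\min\{\delta^2/\mu,R^{4/5}\delta^{6/5}\})$ | First-order learner |

We now prove the three theorems in order. Write $\|\cdot\|$ for $\|\cdot\|_2$, and define $e_t(x):=\sqrt{2(f_t(x)-f_t(x_t^\star))}$, also for $t=0$.

**Lemma 1.** *For all $x$, $t$ and $p$,*

$$\|A(x-x_t^\star)\|^2+\mu\|x-x_t^\star\|^2\le e_t(x)^2, \tag{3}$$

$$e_t(x)\le e_p(x)+\|y_t-y_p\|, \tag{4}$$

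$$\|y_t-Ax_t^\star\|^2+\lambda\|x_t^\star\|_1\le\lambda R. \tag{5}$$

*Proof.* Subtracting half the left side of (3) from $f_t$ leaves a convex function that still has the subgradient $0$ at $x_t^\star$. This proves (3).

Let $D=\|y_t-y_p\|$. By (3), $\|A(x-u)\|\le e_p(x)+e_p(u)$ for every $u$. Hence

$$\begin{aligned}f_t(x)-f_t(u)&=f_p(x)-f_p(u)-\langle y_t-y_p,A(x-u)\rangle\\&\le\tfrac12e_p(x)^2+De_p(x)+De_p(u)-\tfrac12e_p(u)^2\le\tfrac12(e_p(x)+D)^2.\end{aligned}$$

Taking $u=x_t^\star$ gives (4).

Let $r=y_t-Ax_t^\star$. Optimality gives $A^Tr\in\lambda\partial\|x_t^\star\|_1+\mu x_t^\star$, so

$$\|r\|^2=\langle A^Tr,\widetilde x_t-x_t^\star\rangle\le\lambda\|\widetilde x_t\|_1-\lambda\|x_t^\star\|_1+\mu\langle x_t^\star,\widetilde x_t-x_t^\star\rangle.$$

The last inner product is at most $\|\widetilde x_t\|^2/4$, and (5) follows from (2). ∎

In the next two lemmas the cost is fixed, and we omit the time index.

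**Lemma 2.** *(i) If $\mu>0$, Acc$(c,\infty,n)$ uses at most $2n$ pairs of products and returns $x$ with $e(x)\le2e(c)/(n\sqrt\mu)$.*

*(ii) Acc$(0,2R/q,n)$ keeps $|S|\le q$, uses at most $2n+3q$ pairs, and returns $x$ with $e(x)\le4R/(n\sqrt q)$.*

*Proof.* For $i\in S$, step 2 gives $[A^T(y-Aw)]_i\in\lambda\partial|w_i|+\mu w_i$, which means $w_i^+=w_i$. Thus $G$ vanishes on $S$. It follows that $\gamma$ is well defined, that no index leaves $S$, and that every iteration with $\gamma<1$ enlarges $S$.

The point $w^+$ is a proximal gradient step from $w$ with unit step size, and $\|A\|\le1$. The proximal gradient inequality [14, Lemma 2.3] states that

$$f(w^+)\le f(u)+\langle G,w-u\rangle-\tfrac12\|G\|^2\qquad\text{for all }u.$$

Since $w-v$ is supported on $S$, we may replace $w$ by $v$ on the right. Add the inequalities for $u=x$ and $u=x^\star$, with weights $2\alpha$ and $2a$. Using $a^2=\alpha+a$, we obtain

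$$(\alpha+a)e(w^+)^2+\|z-aG-x^\star\|^2\le\alpha e(x)^2+\|z-x^\star\|^2.$$

By convexity, the value of $\alpha e(x)^2+\|z-x^\star\|^2$ after step 5 is at most $\gamma$ times the left side plus $1-\gamma$ times the right side. Hence, throughout the run,

$$\alpha e(x)^2+\|z-x^\star\|^2\le\|c-x^\star\|^2. \tag{6}$$

An iteration with $\gamma=1$ replaces $\sqrt\alpha$ by $a\ge\sqrt\alpha+1/2$, so $\alpha\ge n^2/4$ at termination.

In case (i), $S$ is empty and $\gamma=1$ always. The error bound follows from (6) and (3). In case (ii), we use (6), $\|z\|_\infty\le\theta$ and $\|x^\star\|_1\le R$ to get

$$\alpha e(x)^2+|S|\theta^2\le\alpha e(x)^2+\|z\|^2\le2\langle z,x^\star\rangle\le2\theta R=q\theta^2.$$

Thus $|S|\le q$, there are at most $n+q$ iterations, and the output has $e(x)^2\le16R^2/(qn^2)$.

Finally, the problem in step 2 is determined by $v$, the vector $A^T(y-Av)$, and the Gram matrix of the columns in $S$. Each iteration therefore takes two pairs, and each new index in $S$ takes one more to extend the Gram matrix. ∎

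**Lemma 3.** *If $b>0$ and $e(c)\le b$, then Refine$(c,b)$ returns $c'$ with $e(c')\le b/4$. It uses at most $100\nu(b)$ pairs and minimizes over at most $s$ coordinates at a time.*

*Proof.* Cold$(b)$ uses at most $5n\le85\omega(b)$ pairs. Whether $q=s$ or $q=n$, we have $n\sqrt q\ge16R/b$, so its error is at most $b/4$. This settles branch 1. Branch 2 follows from Lemma 2(i).

Branch 3 is a safe screening step, in the spirit of [15]. Here $\kappa=1+R^2/\lambda^2$, $s\ge4R/\lambda$ and $\omega(\lambda)\le\sqrt\kappa$. Let $r=y-Ax^\star$. Since $e(\widehat x)\le\lambda/4$, (3) gives

$$\|A^T(y-A\widehat x)-A^Tr\|\le\lambda/4.$$

On the support of $x^\star$ we have $|[A^Tr]_i|\ge\lambda$, so $J$ contains that support and $e(c')=0$. On $J$ we have $|[A^Tr]_i|\ge\lambda/2$, so (5) gives $|J|\le4\|r\|^2/\lambda^2\le4R/\lambda$. The number of pairs is at most $85\sqrt\kappa+2+|J|\le100\sqrt\kappa$. ∎

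**Proof of Theorem 1.** Between consecutive pairs, Refine performs $O(N)$ operations and at most one small minimization. This gives the stated cost. By (4), Lemma 3 and induction, every phase $(p,c,b)$ satisfies $e_p(c)\le b$.

Let $\Psi(b):=b^2\nu(b)$ and $\Psi(0):=0$. The function $\nu\ge1$ is nonincreasing, while $b\nu(b)$ is nondecreasing. Hence $\Psi$ is nondecreasing and $\Psi(b/2)\le\Psi(b)/2$. Moreover, $\Psi(ab)\le a^2\Psi(b)$ and $\phi(ad)\le a^2\phi(d)$ for $a\ge1$. We claim that

$$\phi(d)\ge b\,\nu(b)\,d\qquad\text{whenever }d\ge b/\nu(b). \tag{7}$$

Write $\nu=\nu(b)$. First, $\kappa d\ge\nu^2d\ge b\nu$. Second, since $1\le\nu\le\omega(b)$, one of three cases occurs:

- $\nu=1$, and then $d\ge b\nu$;
- $R\ge b\nu^{3/2}$, and then $R^{4/5}d^{1/5}\ge b\nu$;
- $R/\sqrt s\ge b\nu$.

This proves (7). In particular, $\phi(d)\ge\Psi(d)$.

A phase with $b>0$ lasts at most $100\nu(b)$ steps. By (4), a step with $D\le b/4$ has loss at most $\frac12(5b/4)^2\le b^2$. Such steps cost at most $100\Psi(b)$ in any phase, including the first. Let $b'$ be the bound of the next phase. An interrupting step costs at most $b'^2/2\le\Psi(b')$. The total loss of a phase is therefore at most

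$$200\big(\Psi(b)-\Psi(b')\big)+\begin{cases}0&\text{if it is completed,}\\201\Psi(b')&\text{if it is interrupted.}\end{cases}$$

We sum over the phases. The first has $\Psi(b)=0$, and the final negative term absorbs the loss of the last, unfinished phase. Thus

$$Reg_T^d\le201\sum_{\text{interrupted phases}}\Psi(b'). \tag{8}$$

Consider a phase interrupted at time $t$, so that $b'=b+D$.

If $D\ge b/2$, then $d_t\ge D-b/4\ge D/2$, because $\|y_{t-1}-y_p\|\le b/4$. Hence $b'\le6d_t$ and $\Psi(b')\le36\phi(d_t)$.

If $b/4<D<b/2$, the increments in the phase sum to more than $b/4$. Those smaller than $b/(800\nu(b))$ sum to at most $b/8$. Each remaining increment $d$ satisfies, by (7),

$$\phi(d)\ge800^{-2}\phi(800d)\ge b\nu(b)d/800.$$

The sum of $\phi$ over the increments of the phase is thus at least $\Psi(b)/6400\ge\Psi(b')/14400$.

Inserting both estimates into (8) proves the theorem with $C=3\cdot10^6$, a value we have not optimized. ∎

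For the lower bound, we hide many copies of a Nesterov-type chain [16] in one matrix. The signal repeatedly selects a random chain, and a good action must use the last coordinate of that chain. A small Gaussian perturbation prevents the learner from mapping the chains in advance.

Let $\ell$ be the largest multiple of 4 such that $n:=2\ell+3\le m/50$. Then $\ell\ge m/250$, $n\ge19$ and $\mu n^2\le1/2500$. Set $K:=900n^3>10^6$. Let $H$ be a large integer, write $[H]=\{1,\dots,H\}$, and let $\pi_1,\dots,\pi_{n-1}$ be independent uniform permutations of $[H]$.

Take $M=nH$, and denote the canonical basis of $\mathbb R^M$ by $\chi_{j,i}$, with $j\in[n]$ and $i\in[H]$. The matrix $A_0$ has $N=(n+K)H$ columns, of two kinds:

- For each $(j,i)$, there is a *chain column* $\frac14(\eta_j\chi_{j,i}-\chi_{j+1,\pi_j(i)})$. Here $\eta_1=n^{-1/2}$, $\eta_j=1$ for $j\ge2$, and the second term is absent for $j=n$.
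- For each $i$, there are $K$ *signal columns*, all equal to $\chi_{1,i}/(4\sqrt K)$.

The matrix $A_0$ is a sum of three matrices of norm at most $1/4$. Put $A=A_0+W$, where $W$ has independent $\mathcal N(0,\varsigma^2)$ entries and $\varsigma^2=1/(9K^2N)$. A standard Gaussian $M\times N$ matrix has norm above $\sqrt M+\sqrt N+u$ with probability at most $e^{-u^2/2}$ [17, Theorem II.13]. So the event $\mathcal E:=\{\|W\|\le1/K\}$ has probability at least $1-e^{-N/2}$, and $\|A\|\le1$ on it.

Given $i_1\in[H]$, define $i_{j+1}:=\pi_j(i_j)$. The next lemma adapts the round-by-round analysis of pointer chasing [18], [19]. Its first step is the usual Gaussian conditioning argument, as in [20].

**Lemma 4.** *Suppose that a deterministic procedure computes at most $3T$ products by $A$ or $A^T$, and is then told an independent uniform index $i_1$. It computes at most $n-2$ further products and outputs $\Lambda\subset[H]$ with $|\Lambda|\le K$. Then $\mathbb P(i_n\in\Lambda)\to0$ as $H\to\infty$, uniformly over all such procedures.*

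*Proof.* For large $H$, we may assume that all the allowed products are used, and that the query vectors on each side are orthonormal. Condition on the permutations, on $i_1$, and on the past answers. By rotation invariance and induction, the compression of $W$ to the orthogonal complements of the past left and right queries still has independent $\mathcal N(0,\varsigma^2)$ entries.

For a new query $v$, the component of $Av$ along the past left queries is already known. The other component has the same conditional law as that of $A_0v+\varsigma g$, where $g$ is a fresh standard Gaussian vector. The same holds for $A^T$. The procedure can thus be simulated from answers of the form

$$A_0v+\varsigma g\quad\text{or}\quad A_0^Tv+\varsigma g,\qquad\|v\|=1,$$

with independent noises. We work in this model from now on.

Each answer splits into blocks, and the mean of each block depends on at most one permutation. The likelihood therefore factorizes, and the permutations are independent given the transcript. Moreover, a new answer changes the posterior of $\pi_j$ only through the block that depends on $\pi_j$.

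Given the past and the permutations, the law of an answer has relative entropy at most $1/(2\varsigma^2)$ from $\mathcal N(0,\varsigma^2I)$. Each answer thus adds at most $1/(2\varsigma^2)=\frac92K^2(n+K)H$ to the mutual information between the transcript and the permutations.

Let $\mathcal T_r$ be the transcript after $i_1$ and $r$ further answers. Let $\Delta_r(j,i)$ be the relative entropy, from the uniform law, of the posterior of $\pi_j(i)$ given $\mathcal T_r$. Subadditivity of entropy and $\log H!\ge H\log H-H$ give

$$\mathbb E\sum_i\Delta_r(j,i)\le H\log H-\log H!+I(\pi_j;\mathcal T_r)\le C_1H, \tag{9}$$

where $C_1$ depends only on $n$ and $T$.

For $0\le r\le n-2$, put $Z_r:=\Delta_r(r+1,i_{r+1})$. Let $B\subset[H]$ be a random set that is independent of $(\pi_1,\dots,\pi_{r+1})$ given $\mathcal T_r$. The index $i_{r+1}$ depends only on $i_1,\pi_1,\dots,\pi_r$. Hence the law $Q$ of $i_{r+2}$ given $(\mathcal T_r,i_{r+1},B)$ has relative entropy $Z_r$ from the uniform law. For $L>1$, the Gibbs variational inequality gives

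$$Q(B)\log L\le Z_r+\log\big(1+(L-1)|B|/H\big)\le Z_r+L|B|/H.$$

Consequently, for every $\zeta>0$,

$$\mathbb P(i_{r+2}\in B)\le\mathbb P(Z_r>\zeta)+\frac{\zeta+L\,\mathbb E|B|/H}{\log L}. \tag{10}$$

We show by induction on $r$ that $\mathbb P(Z_r>L)\to0$ as $L\to\infty$, uniformly in $H$ and in the procedure. For $r=0$, the index $i_1$ is uniform and independent of $\Delta_0$, so (9) gives $\mathbb EZ_0\le C_1$.

For the step from $r\le n-3$ to $r+1$, take $B=\{i:\Delta_{r+1}(r+2,i)>L\}$. This set depends only on $\mathcal T_r$, on $\pi_{r+2}$ and on fresh noise, so (10) applies. By (9), $L\,\mathbb E|B|\le C_1H$. Therefore

$$\mathbb P(Z_{r+1}>L)\le\mathbb P(Z_r>\zeta)+\frac{\zeta+C_1}{\log L}.$$

Choosing first $\zeta$ and then $L$ large completes the induction.

Finally, (10) with $r=n-2$, $B=\Lambda$ and $L=H$ gives

$$\mathbb P(i_n\in\Lambda)\le\mathbb P(Z_{n-2}>\zeta)+\frac{\zeta+K}{\log H}.$$

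Let $H\to\infty$ and then $\zeta\to\infty$. ∎

**Proof of Theorem 2.** Set $\rho:=\delta\ell/2$ and $\lambda:=\rho/(72\sqrt K)$. Divide time into epochs of $\ell$ steps. For each epoch, draw an independent uniform index $i_1$. Let $\sigma$ equal $K^{-1/2}$ on the signal columns of $i_1$, and zero elsewhere. At the $j$-th step of the epoch, put

$$\widetilde x_t=\rho_t\sigma,\qquad\rho_t=\delta\min\{j,\ell-j\}.$$

After the last full epoch the signal is zero. Since $\|\sigma\|=1$, the increments are at most $\delta$. The left side of (2) is at most

$$(1+18\mu)\rho\sqrt K\le15\delta n^{5/2}\le R.$$

At least $T/4$ times satisfy $\rho_t\ge\rho/2$. Fix one of them, and condition on the learner's random seed and on the indices of the earlier epochs. All measurements in an epoch are multiples of the single product $A\sigma$. Thus $x_t$ is computed with at most $3T$ products before the epoch and at most $2\ell+1=n-2$ within it. Apply Lemma 4 to

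$$\Lambda=\big\{i:|(x_t)_{(n,i)}|>\|x_t\|_1/\sqrt K\big\}.$$

For $H$ large enough, independently of the learner, the event $\mathcal E\cap\{i_n\notin\Lambda\}$ has probability at least $1/2$. We bound the loss on this event.

First we bound the optimal cost. Let $h$ equal $\sqrt n$ on the chain coordinates $(j,i_j)$, $j\in[n]$, and zero elsewhere. Then $A_0h=\frac14\chi_{1,i_1}=A_0\sigma$, $\|h\|=n$ and $\|h\|_1=n^{3/2}$. Since $\|\sigma-h\|\le2\sqrt K$,

$$f_t(x_t^\star)\le f_t(\rho_th)\le\rho_t^2\Big(\frac2K+\frac1{1080}+\frac1{5000}\Big)\le\frac{\rho_t^2}{576}.$$

Next we show that $f_t(x_t)\ge\rho_t^2/288$. If $\|x_t\|_1>\rho_t\sqrt K/4$, the $\ell_1$ penalty alone gives this. Otherwise, let

$$\xi:=\chi_{1,i_1}+n^{-1/2}\sum_{j=2}^n\chi_{j,i_j},\qquad\|\xi\|\le\sqrt2.$$

The vector $A_0^T\xi$ equals $1/(4\sqrt K)$ on the signal columns of $i_1$, equals $1/(4\sqrt n)$ at $(n,i_n)$, and vanishes elsewhere. Since $i_n\notin\Lambda$,

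$$\langle\xi,A_0x_t\rangle\le\frac{\|x_t\|_1}{2\sqrt K}\le\frac{\rho_t}8,\qquad\text{whereas}\qquad\langle\xi,A_0\widetilde x_t\rangle=\frac{\rho_t}4.$$

Also $\|\widetilde x_t-x_t\|\le\frac54\rho_t\sqrt K$. Hence

$$\|y_t-Ax_t\|\ge\frac{\rho_t}{8\sqrt2}-\frac{5\rho_t}{4\sqrt K}\ge\frac{\rho_t}{12},$$

and again $f_t(x_t)\ge\rho_t^2/288$.

The loss on the event is therefore at least $\rho_t^2/576$. Since all losses are nonnegative,

$$\mathbb E\big[Reg_T^d\,\mathbf 1_{\mathcal E}\big]\ge\frac T4\cdot\frac12\cdot\frac{(\delta\ell/4)^2}{576}\ge c_0T\delta^2m^2.$$

Some realization of the matrix and the signal, with $\mathcal E$ true, attains this bound in expectation over the learner's seed.

For the last statement, let $\sigma$ instead equal $\sqrt K$ on a single signal column of $i_1$. The loss estimates used only $A_0\sigma=\frac14\chi_{1,i_1}$ and $\|\sigma\|_1=\sqrt K$, so they remain valid. Condition (2) holds because $\mu=0$, and $d_t\le\delta(1/4+K^{-1/2})\le\delta$ on $\mathcal E$. ∎

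**Proof of Theorem 3.** For an integer $\ell\ge1$, take

$$N=448\ell-3,\qquad\epsilon=(448\ell)^{-1/2},\qquad A=\epsilon(2,1,\dots,1)\in\mathbb R^{1,N},\qquad\lambda=\epsilon^2.$$

Then $\|A\|=1$. Let $\widetilde x_t=\frac{\rho_t}{N-1}(0,1,\dots,1)^T$, so that $y_t=\epsilon\rho_t$. The sequence $\rho_t$ has period $4\ell$. In four stretches of $\ell$ steps, it stays at 0, rises linearly to 1, stays at 1, and falls linearly to 0. The signal increments are at most $\delta:=\ell^{-3/2}$.

Let $a_t$ be the first coordinate of $x_t$, and let $L_t$ be the loss. If $\rho_t=0$, then $L_t\ge\epsilon^2a_t$. If $\rho_t=1$, the inequality $u^2/2\ge u-1/2$ gives $f_t(x_t)\ge\epsilon^2(1/2-a_t)$. The point $(1/4,0,\dots,0)^T$ then has cost $3\epsilon^2/8$, so $L_t\ge\epsilon^2(1/8-a_t)$.

Let $P$ be the total loss in one period, and let $V$ be the total variation of $a_t$ within it. Pairing the steps of the two constant stretches gives

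$$P\ge\ell\epsilon^2(1/8-V)=(1/8-V)/448. \tag{11}$$

The residual $r_t=|y_t-Ax_t|$ satisfies $r_t^2\le2L_t+2f_t(0)\le2L_t+\epsilon^2$. Hence $2\epsilon r_t\le2\epsilon^2+2L_t$.

Online IST plays $x_t=\mathbb S_{\lambda\tau}[x_{t-1}+\tau A^T(y_{t-1}-Ax_{t-1})]$ with $0<\tau<1$. Therefore

$$|a_t-a_{t-1}|\le\lambda+2\epsilon r_{t-1}\le3\epsilon^2+2L_{t-1}.$$

Online ADMM starts from $x_1=z_1=u_1=0$, and its updates satisfy

$$x_t=z_{t-1}-u_{t-1}+A^T(y_{t-1}-Ax_t),\quad z_t=\mathbb S_\lambda[x_t+u_{t-1}],\quad u_t=u_{t-1}+x_t-z_t.$$

These imply $\|u_t\|_\infty\le\lambda$ and $\|z_t-x_t\|_\infty\le2\lambda$. Therefore

$$|a_t-a_{t-1}|\le3\lambda+2\epsilon(r_t+\epsilon)\le7\epsilon^2+2L_t.$$

For both algorithms, $V\le28\ell\epsilon^2+2P=1/16+2P$, and (11) yields $P\ge1/7200$. For $T\ge4\ell$ there are at least $T/(8\ell)$ full periods, so $Reg_T^d\ge T\delta^{2/3}/57600$. ∎
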